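# The Price of Depth in Memorized Sparse Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorized sparse backpropagation (MSBP) propagates $k$ of the $n$ entries of the backward signal at each layer and stores the rest for later. It has had no convergence guarantee, and existing bounds for related pipelines lose a factor $n/k$ at every compressed layer. This paper determines the true loss. In the worst case, each layer multiplies the stored error by
$$\Big(\frac2\pi+o(1)\Big)\ln\frac nk,\qquad n/k\to\infty .$$
The upper bound holds for every sparsifying function. It is attained by top-$k$ when the weight matrices are close to discrete Hilbert transforms. We deduce that MSBP with one memory per example converges on smooth nonconvex networks at every sparse ratio and depth. Its iteration complexity grows by the square of the above factor per layer, and this is again sharp. The logarithmic bound extends to full-batch pipelines that also sparsify activations. Finally, we show that placing a moving average in front of each memory makes the dependence on depth polynomial.

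## 1. Introduction

Sparse backpropagation [1] shortens the backward pass by keeping only the largest entries of the signal at each layer. Zhang et al. [2] observed that the discarded entries carry useful information. Their method, MSBP, adds those entries to the next signal, and they report good results at sparse ratios $r=k/n$ as low as $0.001$. Their theorems, however, concern the method without memory, and the proof takes $r$ close to one. This leaves open whether memory repairs the information loss in a deep network at a small ratio.

For a single sparsifier, memory delays information by about $1/r$ steps [4]. Backpropagation has $L$ sparsifiers in series. Each releases its input in bursts, and a weight matrix spreads every burst over all coordinates before the next selection is made. Applying the single-layer estimate repeatedly gives a cost of order $r^{-L}$. A factor of this form appears in the most recent general analysis of compressed pipelines that we know of [10].

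We show that the exponential dependence on depth is real, but that its base is only logarithmic in $1/r$. The contributions are three-fold:

1. We prove that the worst-case amplification per layer is $(2/\pi+o(1))\ln(1/r)$ (Theorem 1).
2. We prove that MSBP converges at every ratio and depth, with upper and lower bounds whose bases agree as $r\to0$ (Theorem 2). For pipelines that sparsify both passes, we reduce the cost of each additional link from $1/r$ to the same logarithm (Theorem 3).
3. We propose smoothed MSBP, which keeps top-$k$ selection and has overhead $\tilde O(1/r)\cdot\mathrm{poly}(L)$ (Theorem 4).

## 2. Related Work

Storing compression errors for later use is known as error feedback [3]. Its convergence with one compressor was established in [4, 5], and we use the corrected-iterate argument of those papers. EF21 [6] is a variant that compresses differences. DoubleSqueeze [7] uses two compressors in series, with no weight matrix between them.

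Another line of work compresses signals inside a network. AQ-SGD [8] keeps a buffer for each example, as we do. Its main theorem assumes an unbiased quantizer with relative error below $1/\sqrt2$. EF-VFL [9] allows top-$k$ at a single cut. The closest result is Clapping [10], which allows any number $P$ of compressed links. For top-$k$, its bound contains a factor of at least $r^{-P}$, even without gradient noise. It covers more general compressors and sampling schemes than ours. Unbiased sparsification without memory is studied in [11, 12], where variance can compound across layers.

Our tools come from the theory of orthogonal series. Lemma 1 is a relative of the variational Rademacher–Menshov inequality of Lewko and Lewko [13], and of classical comparisons between square variation and Besov norms [14]. Hilbert matrices are the traditional extremal examples in that subject [15]. We also use an endpoint form of Young's inequality [16]. We prove the versions that we need.

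## 3. Preliminary

The training loss is $F(w)=\frac1N\sum_{j=1}^N\ell_j(w)$, and $\Delta=F(w_0)-\inf F$ is finite. We write $\|\cdot\|$ for Euclidean and operator norms. Layers are numbered in the order in which backpropagation visits them.

**Definition 1 (Regular network).** Write the chain rule for one example as
$$\nabla\ell=b+\sum_{l=1}^L B_lA_{l-1}\cdots A_1a ,$$
where all factors depend on $w$ and on the example. For $K\ge1$, the network is **$K$-regular** if all factors are $K$-Lipschitz in $w$ and
$$\|a\|,\ \|A_l\|\le1,\qquad \|b\|,\ \|B_l\|\le K .$$

Here $a$ is the signal entering the first sparsified layer, and $b$ is the part of the gradient that is computed densely. In a multilayer perceptron, $A_l=\mathrm{diag}(\sigma'(h))W^{\mathsf T}$, and $B_l$ forms the outer product with the layer's input.

The bounds by $1$ are a normalization, since other bounds can be moved into $B_l$ without changing any top-$k$ selection. As in [8, 10], we assume the bounds globally. For a perceptron with smooth activations and loss, they hold on bounded sets of weights.

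**Definition 2 (Memorized sparsifier).** A memorized sparsifier of ratio $r\in(0,1)$ starts from $m_0=0$, receives vectors $x_t$, and computes
$$g_t=P_t(m_{t-1}+x_t),\qquad m_t=m_{t-1}+x_t-g_t .$$
Here $P_t$ is any coordinate mask such that $\|g_t\|^2\ge r\|m_{t-1}+x_t\|^2$.

This is the angle condition that defines a sparsifying function in [2]. Top-$k$ always satisfies it with $r=k/n$, and with a larger $r$ when the signals are concentrated.

**Definition 3 (Cascade and MSBP).** A **cascade** consists of $L$ memorized sparsifiers connected by $x^{l+1}_t=A_{l,t}g^l_t$.

**MSBP** keeps one cascade per example and visits every example once per epoch, in any order. At step $t$, it advances the current example's cascade with input $a(w_t)$ and matrices $A_l(w_t)$. It then sets
$$G_t=b(w_t)+\sum_l B_l(w_t)g^l,\qquad w_{t+1}=w_t-\eta G_t .$$

For $N=1$, which includes full-batch training, this is Algorithm 2 of [2] with memory ratio $\gamma=1$. Section 6 shows that convergence can fail if $\gamma<1$ or if different examples share a memory.

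Our upper bounds use the constants
$$J=8+\ln\frac1r,\qquad H=\Big\lceil\frac{J^2}r\Big\rceil,\qquad \Lambda=\frac{\ln H+2}{\pi},\qquad \lambda=2\sqrt{\Lambda(\Lambda+9)}\;\frac{J+1}{J-3}.$$
Our lower bounds assume $n\ge5k$ and use
$$q=\Big\lfloor\frac{n/k-1}2\Big\rfloor,\qquad \mu=\frac1q\sum_{d=0}^{q-1}\frac1{\sin(\pi(d+\frac12)/q)} .$$
Lemma 4 shows that $\mu>1$ and $\mu\ge\frac2\pi\ln q$. Hence, as $r=k/n\to0$,
$$\lambda=\frac2\pi\ln\frac1r+O\Big(\ln\ln\frac1r\Big),\qquad \mu\ge\frac2\pi\ln\frac1r-O(1).$$

## 4. Memorized Sparse Backpropagation in Deep Networks

### 4.1. Amplification Across Layers

The memory $m^l_t$ is the signal that layer $l$ has received but not yet passed on. Our first theorem determines how large it can become.

**Theorem 1 (Amplification law).**

*(a) Suppose a cascade of ratio $r$ satisfies $\|x^1_t\|\le1$, $\|A_{l,t}\|\le1$ and $\|A_{l,t+1}-A_{l,t}\|\le1/(HJ)$. Then, for all $l$ and $t$,*
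$$\|m^l_t\|\le5H\lambda^{l-1}.$$

*(b) For every $L$ and $n\ge5k$, there is such a top-$k$ cascade, with constant matrices, in which*
$$\|m^l_t\|\ge\tfrac14\,q\,\mu^{l-1}$$
*for all $l\le L$ and all sufficiently large $t$.*

The idea of (a) is to follow cumulative signals. In each coordinate, the cumulative output equals the cumulative input at the last release time. A sparsifier therefore hardly increases the square variation of any coordinate. A weight matrix can increase this quantity, but it cannot increase a Hilbert norm such as the Sobolev norm of order $1/2$ in time. Passing from one norm to the other and back costs $(2/\pi+o(1))\ln(1/r)$. Appendix B.1 gives the proof.

The growth in (b) occurs at practical ratios. For $n=500$ and $k=20$, a setting used in [2], we have $\mu\approx2.5$.

### 4.2. Convergence

**Theorem 2 (Iteration complexity of MSBP).**

*(a) Let the network be $K$-regular and let $0<\varepsilon\le1/H$. With a suitable constant learning rate, MSBP reaches an iterate with $\|\nabla F\|\le\varepsilon$ within*
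$$O\Big(K^3L^4N\Delta\cdot\frac{H\ln H\cdot\lambda^{2(L-1)}}{\varepsilon^3}\Big)$$
*steps. The implied constant is absolute.*

*(b) There is an absolute constant $K_0$ with the following property. Let $L\ge2$, $n\ge5k$ and $0<\varepsilon\le\varepsilon_0(n,k,L)$. For every $\eta\in(0,1]$, there is a $K_0$-regular network with $N=1$ and $\Delta\le4$ on which top-$k$ MSBP has $\|\nabla F(w_t)\|>\varepsilon$ for all*
$$t\le\frac{q\,\mu^{2(L-1)}}{200\,\varepsilon^3}.$$

Thus, for $N=1$, the worst-case number of steps is
$$\frac1{r\,\varepsilon^3}\Big[\Big(\frac2\pi+o(1)\Big)\ln\frac1r\Big]^{2(L-1)},$$
up to fixed powers of $L$ and $\ln(1/r)$. The term $o(1)$ does not depend on $L$.

The amplification appears squared because stored signals make the weights oscillate, and are then multiplied by Jacobians evaluated at those oscillating weights. The product of the two oscillations has a nonzero mean. Appendix B.2 gives the proof.

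### 4.3. Sparsifying Both Passes

The Hilbert norm in our proof is also controlled under nonlinear Lipschitz maps. This allows us to treat sparsified activations.

Suppose a gradient computation sends $P$ vectors, which may be activations or backward signals:
$$y^0=w,\qquad y^l=f_l(y^0,\dots,y^{l-1}),\qquad \nabla F(w)=f_{P+1}(y^0,\dots,y^P).$$
Assume that $\|f_l(y)-f_l(y')\|\le\sum_{p<l}a_{lp}\|y^p-y'^p\|$. Give an increasing path of indices the product of its coefficients $a_{lp}$ as weight. Let $\beta$ be the total weight of the paths from $0$ to $P+1$. This is the chain-rule bound on the Lipschitz constant of $\nabla F$.

Following [6, 10], each receiver keeps a copy $\hat y^l$, which is exact at $t=0$. With $\hat y^0_t=w_t$ and a sparsifying function $S$ of ratio $r$, the method is
$$y^l_t=f_l(\hat y^0_t,\dots,\hat y^{l-1}_t),\qquad \hat y^l_t=\hat y^l_{t-1}+S(y^l_t-\hat y^l_{t-1}),\qquad w_{t+1}=w_t-\eta f_{P+1}(\hat y_t).$$

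**Theorem 3 (Sparsified pipelines).** *With $\eta=1/(4\beta PH\lambda^{P-1})$,*
$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|^2\le\frac{36\,\beta\Delta\,PH\lambda^{P-1}}T .$$

In the full-batch case, this replaces the factor $r^{-P}$ of [10] by $\tilde O(P/r)\,\lambda^{P-1}$. Appendix B.3 gives the proof.

## 5. Smoothed Memorized Sparse Backpropagation

### 5.1. Proposed Method

The lower bounds rely on resonance between the bursts of consecutive layers. We suppress it by averaging the signal before it enters the memory.

> **Algorithm 1.** Backward step of smoothed MSBP at layer $l$.
>
> Each example keeps vectors $v^l$ and $m^l$, initially zero. Let $\tau=r/(8L)$.
>
> 1. Receive $x^l$.
> 2. $v^l\gets(1-\tau)v^l+\tau x^l$.
> 3. $g^l\gets S(m^l+v^l)$.
> 4. $m^l\gets m^l+v^l-g^l$.
> 5. Add $B_lg^l$ to the gradient estimate and send $x^{l+1}=A_lg^l$.

**Theorem 4 (Polynomial dependence on depth).** *Under the assumptions of Theorem 2(a), smoothed MSBP with a suitable constant learning rate reaches $\|\nabla F\|\le\varepsilon$ within $O(K^3L^6N\Delta\,H\ln H/\varepsilon^3)$ steps.*

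Appendix B.4 gives the proof.

**Comparison to momentum.** Momentum has been combined with error feedback to control sampling noise [17, 10]. There it acts on the parameter gradient. Here it acts on the backward signal at every layer, before that signal can be amplified.

### 5.2. Discussion of Complexity

For a square layer, the three methods below all take $O(kn+n\log k)$ time per backward step. The upper bounds omit $N$, $\Delta$, and fixed powers of $K$, $L$ and $\ln(1/r)$.

| Method | Stored vectors per layer and example | Steps |
|---|---|---|
| Top-$k$ without memory | 0 | may never converge |
| MSBP | 1 | $r^{-1}\lambda^{2(L-1)}\varepsilon^{-3}$ |
| Smoothed MSBP | 2 | $r^{-1}\varepsilon^{-3}$ |

The exponent of $\varepsilon$ is the usual one for dense shuffled gradient methods [18]. When $r=k/n$, the bounds give no net saving over dense backpropagation, which can itself be emulated by freezing the weights and sending each signal in pieces. They can give a saving only when the selected entries carry much more than a $k/n$ share of the squared norm.

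## 6. Further Analysis

**The memory must not decay.** In [2], the memory is multiplied by $\gamma$ after each step. Let $0\le\gamma<1$ and $0<\zeta<1-\gamma$. Take $L=1$, $n=2$, $k=1$, and
$$a=\tfrac12(1,\zeta),\qquad B_1g=g_2\cos w,\qquad b=0 .$$
The loss is $\frac\zeta2\sin w$. The second coordinate never exceeds $\zeta/(2(1-\gamma))<\frac12$, so it is never selected. The iterates remain at the nonstationary point $w_0=0$.

**Examples cannot share a memory.** Take $\gamma=1$, $\zeta=\frac12$, and two examples with data $(a,B_1)$ and $(-a,-B_1)$. Both have the loss above. In a shared memory, their second coordinates cancel in every epoch, and again $w$ never moves.

**The estimation angle alone is insufficient.** Identify $\mathbb R^2$ with $\mathbb C$ and let $\cos^2\varphi=r$. Replace the mask by multiplication with $\cos\varphi\,e^{i\varphi}$. This map has the angle and the residual norm allowed in Definition 2.

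Let $z=(1-\cos\varphi\,e^{i\varphi})/\sin\varphi$, so that $|z|=1$. On input $z^t$, the output tends to a multiple of $z^t$ of modulus $\cos\varphi/(1-\sin\varphi)\ge r^{-1/2}$. With identity Jacobians, every layer repeats this gain. No argument based only on angles or contraction can therefore prove Theorem 1(a).

## 7. Conclusion and Future Work

Memory makes sparse backpropagation convergent at every sparse ratio. In the worst case, each further layer multiplies the stored error by $(2/\pi+o(1))\ln(1/r)$ and the iteration count by the square of this factor. A moving average at each layer removes the exponential growth.

These results concern smooth networks and worst-case weights, and we report no experiments. The growth rate for random or trained weights, and the extension to ReLU networks, remain open.

## Appendix A. Preparation and Lemmas

### A.1. Norms of Signals

Intervals are intervals of integers. For a finitely supported sequence $x=(x_t)_{t\in\mathbb Z}$ of vectors, put $x(I)=\sum_{t\in I}x_t$ and $\|x\|_2^2=\sum_t\|x_t\|^2$. Define
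$$V_h(x)^2=\sum_i\sup_{\mathcal I}\sum_{I\in\mathcal I}x(I)_i^2 .$$
The supremum runs over families of disjoint intervals of length at most $h$, and is taken separately for each coordinate $i$. Define also
$$\omega_h(x)^2=\sum_s\|x((s,s+h])\|^2,\qquad c_h=\frac1{\pi(h^2-\frac14)},\qquad E(x)^2=\sum_{h=1}^Hc_h\,\omega_h(x)^2 .$$
Both $V_h$ and $E$ are norms.

**Lemma 1.** *For every finitely supported $x$:*

*(i) $E(x)\le\sqrt\Lambda\,V_H(x)$.*

*(ii) $V_{2H}(x)\le2\sqrt{\Lambda+9}\,E(x)$.*

*(iii) If $\|A_t\|\le1$ and $\|A_{t+1}-A_t\|\le\kappa$, then $E((A_tx_t)_t)\le(1+\kappa H)E(x)$.*

### A.2. One Memorized Sparsifier

Fix $T$ and $\rho\in[1,1+1/H]$. For any sequence $x$, put $\tilde x_t=\rho^{t-T}x_t$ for $1\le t\le T$, and $\tilde x_t=0$ otherwise.

**Lemma 2.** *A memorized sparsifier of ratio $r$ satisfies*
$$\max\{V_H(\tilde g),\|m_T\|\}\le\frac J{J-3}V_{2H}(\tilde x),\qquad \|\tilde m\|_2\le\frac{\sqrt H}JV_H(\tilde g).$$

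### A.3. Stable Backward Passes

For a sequence of vectors or matrices, let
$$\mathrm{var}(x;I)^2=\sup\sum_{I'}\|x(I')\|^2,$$
where the supremum runs over families of disjoint subintervals of $I$. This is a seminorm. For vectors, it is at most $V_H(x)$ when $|I|\le H$.

Consider a causal backward pass with $x^{l+1}_t=A_{l,t}g^l_t$, and define its storage by $s^l_t=\sum_{p\le t}(x^l_p-g^l_p)$. Call the pass **$R$-stable** if, for as long as
$$\|x^1_t\|\le1,\qquad\|A_{l,t}\|\le1,\qquad\|A_{l,t}-A_{l,t-1}\|\le\kappa_0:=\frac1{HJL},$$
it satisfies $\|s^l_t\|\le R$ and $\mathrm{var}(g^l;I)\le R$ for all $l$ and all $|I|\le H$.

**Lemma 3.** *Use an $R$-stable pass, with $R\ge H$, in place of the cascade in Definition 3. Let the network be $K$-regular, let $0<\varepsilon\le1/H$, and set*
$$\eta=\frac{\varepsilon H}{288K^3L^4NR^2\ln H}.$$
*Then $\|\nabla F(w_t)\|\le\varepsilon$ for some $t\le4\Delta/(\eta\varepsilon^2)$.*

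### A.4. A Resonant Cascade

In the next lemma, the first step has index $0$ and the memories are zero before it. Implied constants depend only on $n,k,L$.

**Lemma 4.** *Let $L\ge2$ and $n\ge5k$. Then $\mu>1$ and $\mu\ge\frac2\pi\ln q$. Moreover, there are constant matrices $A_l$ of norm at most $1$, a unit vector $\bar x$ with $A_1\bar x=0$, a vector $x_*$, and $\nu_0>0$ with the following property.*

*Let $\alpha_t>0$ satisfy $|\ln(\alpha_t/\alpha_{t-1})|\le\nu\le\nu_0$. Feed the top-$k$ cascade with $x^1_0=\alpha_0x_*$ and with $x^1_t=\alpha_t\bar x$ for $t\ge1$. Then $g^L_0=O(\alpha_0)$, and for $t\ge1$,*
$$m^l_t=\alpha_t(\bar m^l_t+O(\nu)),\qquad g^L_t=\alpha_t(\bar g_t+O(\nu)).$$
*The barred sequences do not depend on $\alpha$, and they satisfy*
$$\|\bar m^l_t\|\ge\tfrac14q\mu^{l-1},\qquad \bar g_{t+q}=-\bar g_t,\qquad \|\bar g_t\|=\Gamma,\qquad \Gamma^2\ge\tfrac34q\mu^{2(L-1)}.$$
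*The errors vanish at time $t$ if $\alpha$ is constant on $[t-2qL,t]$.*

## Appendix B. Proofs

### B.1. Proof of Theorem 1

**(a)** Fix $T$, take $\rho=1+1/H$, and put $X_l=V_{2H}(\tilde x^l)$. The triangle inequality gives
$$X_1\le\sum_{t\le T}\rho^{t-T}\le H+1 .$$
Since $\tilde x^{l+1}_t=A_{l,t}\tilde g^l_t$, Lemma 1(ii), (iii), (i) and Lemma 2 give, in that order,
$$X_{l+1}\le2\sqrt{\Lambda+9}\cdot\Big(1+\frac1J\Big)\cdot\sqrt\Lambda\cdot\frac J{J-3}\,X_l=\lambda X_l .$$
By Lemma 2 and $J\ge8$, both $\|m^l_T\|$ and $V_H(\tilde g^l)$ are at most $\frac85(H+1)\lambda^{l-1}$. This proves (a).

We record a further consequence. Let $I$ end at $T$, with $|I|\le H$. On $I$, the factors $\rho^{T-t}$ decrease and lie in $[1,e]$. By summation by parts, each subinterval $I'$ has an initial segment $I''$ with $\|g^l(I')\|\le e\|\tilde g^l(I'')\|$. Since $H\ge64$,
$$\mathrm{var}(g^l;I)\le eV_H(\tilde g^l)\le5H\lambda^{l-1}.$$
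The storage of a cascade is its memory. Hence a cascade is $5H\lambda^{L-1}$-stable.

**(b)** We may assume $L\ge2$. In Lemma 4, choose $\alpha_0\le1$ with $\alpha_0\|x_*\|\le1$. Increase $\alpha_t$ slowly to $1$ and then keep it constant. For all large $t$ we have $m^l_t=\bar m^l_t$. ∎

### B.2. Proof of Theorem 2

**(a)** Apply Lemma 3 with $R=5H\lambda^{L-1}$.

**(b)** Take the objects of Lemma 4 and put $\Pi=A_{L-1}\cdots A_1$, so that $\Pi\bar x=0$. The parameter is $w=(u,v)\in\mathbb R\times\mathbb R^n$, with $u_0=-1/\varepsilon$ and $v_0=0$. Fix the following functions.

- $\chi$ is a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put $\Phi(v)=\chi(\|v\|^2)v$.
- $\phi:\mathbb R\to(0,2]$ is smooth, has bounded first and second derivatives, and equals $e^u$ for $u\le0$.
- $\psi'$ equals $-2\varepsilon$ on $[-1/\varepsilon,0]$ and tapers linearly to $0$ on the two adjacent unit intervals. It vanishes elsewhere.

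For a function $a(u)$ chosen below, let
$$F(u,v)=\psi(u)+\tfrac12\sqrt\varepsilon\,\|\Phi(v)\|^2+\phi(u)\langle\Pi a(u),\Phi(v)\rangle .$$
This network has lowest layer $h_L=\phi(u)\Phi(v)$, linear layers $h_l=A_l^{\mathsf T}h_{l+1}$, and readout $\langle a(u),h_1\rangle$. In Definition 1, $B_L$ is the transposed Jacobian of $h_L$, the other $B_l$ vanish, and
$$b=\big(\psi'+\phi\langle\Pi a',\Phi\rangle,\ \sqrt\varepsilon\,D\Phi^{\mathsf T}\Phi\big).$$

*Case 1: $\eta<64\varepsilon/\Gamma^2$.* Take $a=0$. The network is $K_0$-regular for an absolute $K_0$, and $\Delta\le4$. For $t\le1/(2\varepsilon^2\eta)$, we have $u_t=u_0+2\varepsilon\eta t$ and $\|\nabla F(w_t)\|=2\varepsilon$. This time exceeds $\Gamma^2/(128\varepsilon^3)$, which proves the claim.

*Case 2: $\eta\ge64\varepsilon/\Gamma^2$.* Define $\sigma\in(0,\frac12]$ by $\sigma^2\Gamma^2\eta=16\varepsilon$, and let
$$a(u)=\sigma\phi(u)\Big[\bar x+\chi\Big(\frac{16(u-u_0)^2}{\varepsilon^2\eta^2}\Big)(x_*-\bar x)\Big].$$
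The cutoff term is supported on $|u-u_0|\le\varepsilon\eta/2$. It and its first two derivatives are $O(e^{-1/\varepsilon}\varepsilon^{-4})$, and only this term contributes to $\Pi a$. For small $\varepsilon$, the network is therefore again $K_0$-regular with $\Delta\le4$.

Write $g_t=g^L_t$. At $t=0$, and whenever $u_0+\varepsilon\eta\le u_t\le0$ and $\|v_t\|\le1$, we have $\partial_uF(w_t)=-2\varepsilon$ and
$$v_{t+1}=(1-\eta\sqrt\varepsilon)v_t-\eta e^{u_t}g_t,\qquad u_{t+1}=u_t+2\varepsilon\eta-\eta e^{u_t}\langle v_t,g_t\rangle. \tag{1}$$
Note that $(\eta\sigma)^2=16\varepsilon\eta/\Gamma^2$ is small. It thus suffices to prove, for all $t\ge1$, that
$$\|v_t\|\le C_1\eta\sigma,\qquad|u_t-u_{t-1}|\le C_2\varepsilon\eta,\qquad u_0+\varepsilon\eta\le u_t\le0, \tag{2}$$
where $C_1,C_2$ depend only on $n,k,L$. These bounds hold at $t=1$. Assume that they hold up to time $t$. Lemma 4 with $\alpha_p=\sigma e^{u_p}$ gives
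$$g_p=\sigma e^{u_p}\big(\bar g_p+O(C_2\varepsilon\eta)\big),\qquad 1\le p\le t .$$

*The bound on $v$.* Unrolling (1), we obtain
$$v_{t+1}=-\eta\sigma\sum_{p=1}^t(1-\eta\sqrt\varepsilon)^{t-p}e^{2u_p}\big(\bar g_p+O(C_2\varepsilon\eta)\big)+O(\eta\sigma).$$
The error terms inside the sum total $O(C_2\sqrt\varepsilon)$. The scalar weights are at most $1$ and have total variation at most $1+2C_2\sqrt\varepsilon$. The partial sums of $\bar g$ are bounded, because $\bar g_{p+q}=-\bar g_p$. Summation by parts now gives $\|v_{t+1}\|\le C_1\eta\sigma$. The constant $C_1$ does not depend on $C_2$, provided $C_2\sqrt\varepsilon\le1$.

*The increment of $u$.* For small $\varepsilon$ we have $\|g_t\|\le2\Gamma\sigma e^{u_t}$, and so
$$|\eta e^{u_t}\langle v_t,g_t\rangle|\le(32C_1/\Gamma)\,e^{2u_t}\varepsilon\eta .$$
We may therefore take $C_2=2+32C_1/\Gamma$. If $u_t\le-1/(2\varepsilon)$, the same estimate shows that $u_{t+1}>u_t$. Otherwise, one step is too short to return near $u_0$. In both cases, $u_{t+1}\ge u_0+\varepsilon\eta$.

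*The upper bound on $u$.* Put $Z_p=u_p-\frac12\|v_p\|^2$. For $1\le p\le t$ we have $\|v_{p+1}-v_p\|=\eta\sigma(\Gamma e^{2u_p}+O(\sqrt\varepsilon))$. Hence (1) gives
$$Z_{p+1}-Z_p=2\varepsilon\eta+\eta\sqrt\varepsilon\|v_p\|^2-\tfrac12\|v_{p+1}-v_p\|^2=\varepsilon\eta\big(2-8e^{4u_p}+O(\sqrt\varepsilon)\big).$$
This is always at most $3\varepsilon\eta$. It is negative when $Z_p\ge-\frac14$, since then $u_p\ge-\frac14$ and $8/e>2$. Thus $Z_{t+1}\le-\frac14+3\varepsilon\eta$, and $u_{t+1}=Z_{t+1}+O(\varepsilon\eta)<0$.

This proves (2). In Case 2, the gradient norm therefore stays at least $2\varepsilon$ forever. ∎

### B.3. Proof of Theorem 3

For $1\le t<T$, put
$$x^l_t=y^l_t-y^l_{t-1},\qquad g^l_t=\hat y^l_t-\hat y^l_{t-1},\qquad m^l_t=y^l_t-\hat y^l_t,$$
and extend these sequences by zero. For $l\ge1$ they satisfy Definition 2. Lemmas 1 and 2, with $\rho=1$, give
$$E(g^l)\le\lambda E(x^l),\qquad\|m^l\|_2\le\frac{2\sqrt{\Lambda+9}}{J-3}\sqrt H\,E(x^l)\le2\sqrt H\,E(x^l).$$
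The last step uses $\Lambda\le J/2$ and $J\ge8$.

Let $\beta_l^-$ and $\beta_l^+$ be the total weights of the paths from $0$ to $l$ and from $l$ to $P+1$. Then $\beta_l^-\beta_l^+\le\beta$.

The Lipschitz assumption gives $\|x^l(I)\|\le\sum_{p<l}a_{lp}\|g^p(I)\|$ for every interval $I$. Hence $E(x^l)\le\sum_{p<l}a_{lp}E(g^p)$, and by induction,
$$E(x^l)\le\lambda^{l-1}\beta_l^-E(g^0).$$

Let $G_t=f_{P+1}(\hat y_t)$ for $0\le t<T$. Since $\omega_h(g^0)\le h\|g^0\|_2$ and $c_hh^2\le1$, we have $E(g^0)\le\sqrt H\,\eta\|G\|_2$. Propagating the errors $m^l_t$ along paths gives $\|G_t-\nabla F(w_t)\|\le\sum_l\beta_l^+\|m^l_t\|$. Therefore
$$\|G-\nabla F\|_2\le2\eta\beta PH\lambda^{P-1}\|G\|_2=\tfrac12\|G\|_2 .$$
By $\beta$-smoothness,
$$\Delta\ge\eta\sum_{t<T}\langle\nabla F(w_t),G_t\rangle-\frac{\beta\eta^2}2\|G\|_2^2\ge\frac\eta4\|G\|_2^2 .$$
Thus $\|\nabla F\|_2^2\le\frac94\|G\|_2^2\le9\Delta/\eta$. ∎

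### B.4. Proof of Theorem 4

By Lemma 3, it suffices to show that Algorithm 1 is $3HL$-stable. Let $S_l$ be the maximum of $\|v^l_t\|$ up to the current time, so that $S_1\le1$. From $\|m^l_t\|\le\sqrt{1-r}\,(\|m^l_{t-1}\|+S_l)$ we get $\|m^l_t\|\le2S_l/r$.

Put $C_p=\tau(1-\tau)^{t-p}A_{l,p}$. Then
$$v^{l+1}_t=\sum_{p\le t}C_p(v^l_p+m^l_{p-1}-m^l_p),\qquad \|C_t\|+\sum_{p<t}\|C_{p+1}-C_p\|\le2\tau+\kappa_0 .$$
Sum the memory terms by parts. Since $\kappa_0\le r/(4L)$,
$$S_{l+1}\le S_l+(2\tau+\kappa_0)\frac{2S_l}r\le\Big(1+\frac1L\Big)S_l .$$
Hence $S_l\le e$ for all $l$. The storage equals $m^l_t+\frac{1-\tau}\tau v^l_t$, so its norm is at most $10eL/r\le HL$.

Finally, let $I=(s,s']$ with $|I|\le H$. In each coordinate,
$$\sum_{t\in I}|g^l_{t,i}|\le|m^l_{s,i}|+\sum_{t\in I}|v^l_{t,i}| .$$
Minkowski's inequality gives $\mathrm{var}(g^l;I)\le2e/r+eH\le3H$. ∎

### B.5. Proofs of Lemmas

**Proof of Lemma 1.** We use the elementary bounds
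$$\sum_{h\le H}hc_h\le\Lambda,\qquad\sum_{h>H}c_h=\frac1{\pi(H+\frac12)}.$$

(i) The intervals of length $h$ form $h$ families of disjoint intervals. Hence $\omega_h(x)^2\le hV_H(x)^2$ for $h\le H$. Multiply by $c_h$ and sum.

(ii) The squares of both sides add over coordinates, so let $x$ be scalar. For $|\theta|\le\pi$, the Fourier series of $|\sin(\theta/2)|$ gives
$$\sigma(\theta):=|e^{i\theta}-1|=\sum_{h\ge1}c_h|e^{ih\theta}-1|^2. \tag{3}$$
By Parseval's identity,
$$E(x)^2=\frac1{2\pi}\int W|\hat x|^2,\qquad W=\sigma^{-2}\sum_{h\le H}c_h|e^{ih\theta}-1|^2 .$$

Put $\delta=4/(\pi H)$. If $\sigma\ge2\delta$, then (3) gives $W\ge(\sigma-\delta)/\sigma^2\ge1/(\sigma+2\delta)$. If $\sigma<2\delta$, then $|\theta|<4/H$, so $|e^{ih\theta}-1|\ge\frac{\sin2}2h\sigma$ for $h\le H$, and $W\ge H/16$. In both cases,
$$1/W\le\sigma+16/H .$$

Now let $\varphi=\sum_Ia_I\mathbf 1_I$, where the intervals are disjoint and of length at most $2H$, and $\sum a_I^2=1$. Then $\|\varphi\|_2^2\le2H$. A shift by $h$ moves exactly $\min(h,|I|)$ points out of $I$, so
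$$\|\varphi(\cdot+h)-\varphi\|_2^2\le4\min(h,2H).$$
By Cauchy–Schwarz, Parseval and (3),
$$\langle x,\varphi\rangle^2\le E(x)^2\Big(\sum_{h\ge1}c_h\|\varphi(\cdot+h)-\varphi\|_2^2+\frac{16}H\|\varphi\|_2^2\Big)\le E(x)^2\Big(4\Lambda+\frac8\pi+32\Big).$$
The supremum of the left side over all such $\varphi$ is $V_{2H}(x)^2$.

(iii) Summation by parts on each interval of length $h$ gives
$$\omega_h(Ax)\le\omega_h(x)+\kappa\sum_{j<h}\omega_j(x).$$
Since $c_j$ decreases, Cauchy–Schwarz bounds the last sum by $\sqrt{h/c_h}\,E(x)$. Minkowski's inequality and $\sum_{h\le H}h\le H^2$ finish the proof. ∎

**Proof of Lemma 2.** We first show that, for arbitrary masks and sequences restricted to $[1,T]$,
$$\max\{V_H(g),\|m_T\|\}\le V_{2H}(x)+\|m\|_2/\sqrt H. \tag{4}$$
By Minkowski's inequality, it suffices to treat one coordinate. Call $t$ a *release* if the mask keeps this coordinate at time $t$, and count $0$ as a release. The memory vanishes at releases, and $g$ vanishes at all other times.

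Let $I=[s,s']\subseteq[1,T]$ have length at most $H$. If $I$ contains no release, then $g(I)=0$. Otherwise, let $t_1$ be the last release before $s$, and let $t_2$ be the last release in $I$. For every $t^*\in[t_1,s-1]$,
$$g(I)=m_{t^*}+x((t^*,t_2]).$$
If $t_1\ge s-H$, take $t^*=t_1$. Otherwise, let $t^*$ minimize $|m_t|$ on $[s-H,s-1]$. In both cases, $(t^*,t_2]$ has length at most $2H$, and
$$m_{t^*}^2\le\frac1H\sum_{t_1<t\le t_2}m_t^2 .$$
Disjoint intervals $I$ give disjoint intervals $(t_1,t_2]$. Minkowski's inequality then proves (4) for $V_H(g)$.

For $m_T$, let $t^*$ be the last release if it lies in $(T-H,T]$. Otherwise, let $t^*$ minimize $|m_t|$ on that interval. Then $m_T=m_{t^*}+x((t^*,T])$, which completes the proof of (4).

The weighted sequences satisfy the same recursion, with the same masks and with input $\tilde x_t+(\rho-1)\tilde m_{t-1}$. Since $V_{2H}\le\sqrt{2H}\,\|\cdot\|_2$ and $\rho-1\le1/H$, inequality (4) gives
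$$\max\{V_H(\tilde g),\|m_T\|\}\le V_{2H}(\tilde x)+3\|\tilde m\|_2/\sqrt H .$$
Definition 2 implies $\|m_t\|^2\le\|g_t\|^2/r$. Hence
$$\|\tilde m\|_2\le r^{-1/2}\|\tilde g\|_2\le\frac{\sqrt H}JV_H(\tilde g).$$
Substitute this bound into the previous inequality and rearrange. ∎

**Proof of Lemma 3.** We use two facts about var. First, if $\|C_p\|\le C$ and $\sum_p\|C_{p+1}-C_p\|\le C$ on $I$, summation by parts gives
$$\mathrm{var}((C_px_p)_p;I)\le2C\,\mathrm{var}(x;I). \tag{5}$$
Second, for matrices $y_i$ and vectors $x_p$ indexed by $I=[1,H]$,
$$\Big\|\sum_{i\le p}y_ix_p\Big\|\le(2+\log_2H)\,\mathrm{var}(y;I)\,\mathrm{var}(x;I). \tag{6}$$
To prove (6), bisect $I$ repeatedly. This splits $\{i\le p\}$ into the diagonal and $\lceil\log_2H\rceil$ families of rectangles. Within a family, the row intervals are disjoint and so are the column intervals. Apply Cauchy–Schwarz to the diagonal and to each family.

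*Step 1: the weights move slowly.* Put $\Omega=3KL\eta NR$. The choice of $\eta$, together with $\varepsilon\le1/H$ and $\ln H\ge J/2$, gives $K\Omega\le\kappa_0$. We claim that the increments of $w$ have var at most $\Omega$ on every interval contained in $H$ consecutive epochs.

Suppose this holds for the steps before $t$. Consecutive visits to an example lie in two consecutive epochs. Hence, up to step $t$, its matrices $A_l$ and $B_l$ change by at most $\kappa_0$ between visits, and stability applies.

In $H$ epochs an example is visited at most $H$ times. By (5), its contribution to the sequence $G$ has var at most $KH+2KLR\le3KLR$. Summing over examples proves the claim through step $t$.

By (5) and stability, the increments $x^l-g^l$ of each storage also have var at most $3R$ over $H$ visits.

*Step 2: the error nearly telescopes.* For each example, define
$$M_l=\sum_{p\ge l}B_pA_{p-1}\cdots A_l .$$
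Then $\|M_l\|\le KL$, and both $M_l$ and $\nabla\ell$ are Lipschitz with constant $\beta=3K^2L^2$. Substituting $g^l=x^l+s^l_{\rm old}-s^l_{\rm new}$ layer by layer gives
$$G_t=\nabla\ell(w_t)+\sum_lM_l(w_t)(s^l_{\rm old}-s^l_{\rm new}).$$

Divide time into blocks of $H$ epochs, and let $w^{(i)}$ be the iterate at the start of block $i$. Fix a block, an example and a layer. Let $s_0,\dots,s_H$ be the successive storages. Let $M^1,\dots,M^H$ be the values of $M_l$ at the visits, and let $M^0$ and $M^{H+1}$ be its values at $w^{(i)}$ and $w^{(i+1)}$. Then
$$\sum_{p=1}^HM^p(s_{p-1}-s_p)=M^0s_0-M^{H+1}s_H+(M^{H+1}-M^0)s_H+\sum_{p=1}^H(M^p-M^0)(s_{p-1}-s_p).$$
By Step 1 and (6), the last two terms have total norm at most $\beta\Omega R(7+3\log_2H)$.

Let $d_i$ be the sum of $M_l(w^{(i)})s^l$ over all layers and examples at the start of block $i$. Then $d_0=0$ and $\|d_i\|\le KL^2NR$. Replacing each $\nabla\ell(w_t)$ by $\nabla\ell(w^{(i)})$ costs at most $HN\beta\Omega$ per block. Altogether,
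$$\Big\|\sum_{t\in\text{block }i}G_t-HN\nabla F(w^{(i)})-d_i+d_{i+1}\Big\|\le7\beta\Omega NLR\ln H .$$

*Step 3: descent.* Put $z_i=w^{(i)}-\eta d_i$. Then
$$\|\nabla F(z_i)-\nabla F(w^{(i)})\|\le\beta\Omega L/3\le\varepsilon/4,$$
and Step 2 gives
$$z_{i+1}=z_i-\eta HN(\nabla F(z_i)+\xi_i),\qquad\|\xi_i\|\le8\beta\Omega L\frac RH\ln H=\frac\varepsilon4 .$$
Since $\eta HN\beta\le1$, smoothness gives
$$F(z_{i+1})\le F(z_i)-\frac{\eta HN}2\big(\|\nabla F(z_i)\|^2-\|\xi_i\|^2\big).$$
Whenever $\|\nabla F(w^{(i)})\|>\varepsilon$, the decrease is at least $\eta HN\varepsilon^2/4$. Each block has $HN$ steps and $z_0=w_0$, so the lemma follows. ∎

**Proof of Lemma 4.** It suffices to build a top-$1$ cascade on $2q+1$ coordinates in which the largest entry is always unique. For general $k$, replace each signal $y$ by $y\otimes\mathbf 1_k/\sqrt k$ and each matrix $A$ by $A\otimes I_k$. Unused coordinates are set to zero throughout.

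*Step 1: the matrix.* Let
$$f(d)=\frac1{q\sin(\pi(d+\frac12)/q)},\qquad U_{ij}=f(i-j),\qquad1\le i,j\le q .$$
Summing a geometric series gives, with $\mathrm i=\sqrt{-1}$,
$$f(d)=-\frac{\mathrm i}q\sum_{p=0}^{q-1}e^{\mathrm i(2p+1)\pi(d+1/2)/q}.$$
Thus $U$ is diagonal in the orthonormal basis $(q^{-1/2}e^{\mathrm i(2p+1)\pi j/q})_j$, with eigenvalues of modulus one. Hence $U$ is orthogonal.

We have $f(d+q)=-f(d)$. On $[0,q-1]$, the values of $f$ are positive and symmetric, and their sum is $\mu$. Their squares sum to $1$ and $q\ge2$, so $\mu>1$. The bound $\sin y\le y$ gives
$$\mu\ge\frac2\pi\sum_{d=0}^{\lfloor q/2\rfloor-1}\frac1{d+\frac12}\ge\frac2\pi\ln q .$$

*Step 2: a periodic solution.* Extend the standard basis of $\mathbb R^q$ to all integer indices by $e_{t+q}=-e_t$. Then $(Ue_t)_i=f(i-t)$ for all $t$. Put $\Gamma_l=\sqrt q\,\mu^{l-1}$.

Give layer 1 the constant input $\bar x=(2q)^{-1/2}\mathbf 1_{2q}$. Let it release coordinate $j$ at the times $t\equiv j\pmod{2q}$. The released entry is the unique largest one and equals $\sqrt{2q}$. The memory has squared norm $(2q-1)(4q-1)/6\ge q^2/2$.

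Take
$$A_1=\frac1{\sqrt2}\,U\,[\,I,\,-I\,],\qquad A_l=U\quad(l\ge2).$$
Then $A_1\bar x=0$, and layer 2 receives $\Gamma_1Ue_t$.

Suppose layer $l$ receives $\Gamma_{l-1}Ue_t$, and let it release coordinate $i$ at the times $t\equiv i\pmod q$. At $p\le q$ steps after its last release, a coordinate has accumulated the magnitude
$$\Gamma_{l-1}\sum_{d=0}^{p-1}f(d).$$
This is strictly increasing in $p$, so the scheduled coordinate is the unique largest one. The output is $\Gamma_le_t$, and the argument repeats at the next layer.

After each step, $\lfloor q/2\rfloor\ge q/3$ coordinates have $p\ge q/2$. Each of them stores at least $\Gamma_l/2$ in magnitude. The periodic memories $\mathring m^l_t$ therefore satisfy
$$\|\mathring m^l_t\|^2\ge q^2\mu^{2(l-1)}/12\qquad\text{for all } l .$$

*Step 3: starting from zero memory.* Let $e_*$ be the basis vector of the remaining coordinate. Choose $\zeta>0$ so small that $\theta=\zeta\max_l\|\mathring m^l_0\|$ satisfies $(1+\theta)^{2L}\le\frac43$. In particular, $\theta<1$.

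Add $(e_*+\zeta\mathring m^{l+1}_0)e_*^{\mathsf T}$ to $A_l$, and set $x_*=e_*/\zeta+\mathring m^1_0$. At step $0$, layer $l$ receives $\alpha_0(e_*/\zeta+\mathring m^l_0)$. It releases $\alpha_0e_*/\zeta$ and keeps $\alpha_0\mathring m^l_0$. The cascade is now exactly on the periodic solution scaled by $\alpha_0$, and the extra coordinate stays zero afterwards.

The modified matrices have norm at most $1+\theta$, so we divide them by $1+\theta$. This rescales layer $l$ by $(1+\theta)^{1-l}$ and changes no selection. The rescaled periodic sequences are $\bar m^l_t$ and $\bar g_t$, and they obey the stated bounds.

*Step 4: varying the amplitude.* Put $\alpha_t=\alpha_0$ for $t<0$. Consider the linear system that receives $\alpha_t\bar x$ for all $t\in\mathbb Z$ and uses the periodic masks. Its memories after step $0$ agree with those of the actual cascade.

In this system, each coordinate in use is emptied at least once in $2q$ steps. Every signal at time $t$ is therefore a linear combination of $\alpha_{t-2qL},\dots,\alpha_t$ with bounded coefficients. It equals $\alpha_t$ times its periodic value, up to an error $O(\alpha_t\nu)$. The error is zero if these amplitudes coincide.

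The periodic solution involves finitely many distinct selections, each made with a strict margin. For $\nu\le\nu_0$, induction on time and layer shows that top-$1$ selects exactly the periodic masks. The actual cascade therefore coincides with the linear system for all $t\ge1$. ∎
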